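\documentclass{amsart}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{aspta}{Assumption A}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\begin{document}

\title{Leverage and minimal penalties in tame Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider Gaussian regression with known variance and a nonadaptive design,
in which the regression function is a linear combination of an unknown
number of elements of a dictionary. We assume that the dictionary is
definable in an o-minimal structure, as are the usual neural networks,
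free-knot splines and exponential sums. No smoothness, compactness or bound
on the order is imposed. Let $T_n(q)$ be the sum over $i\le n$ of the
largest leverage that the $i$th observation has among the first $i$ in the
model of order $q$. For every design with $T_n(1)\to\infty$, we show that a
nondecreasing rate $\omega(n)=o(n)$ admits a penalty $\eta(q)\omega(n)$ that
is strongly consistent for all functions separated from the lower order
models if and only if $\log T_n(q)=O(\omega(n))$ for every $q$. Necessity
rests on an inverse theorem: large total leverage forces a model of bounded
order to contain polynomially many almost orthogonal functions. For i.i.d.\
designs generated, together with the dictionary, in a polynomially bounded
structure, it follows that the minimal rate is either $\log\log n$ or
$\log n$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Let $Y_i=f^\star(x_i)+\varepsilon_i$, $i\ge1$, be observations in standard
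Gaussian noise of a function
$$
 f^\star(x)=\sum_{j=1}^{q^\star}a_j\,\phi(x,\theta_j).
$$
According to the choice of the dictionary $\phi$, the order $q^\star$ counts
the hidden units of a network, the knots of a spline, or the decay rates in
a signal. Writing $\G_q$ for the class of sums of $q$ terms and $\ell_n$ for
the log-likelihood, one commonly estimates the order by
$$
 \hat q_n=\argmax_{q\ge0}\Big\{\sup_{f\in\G_q}\ell_n(f)-\pen(n,q)\Big\}.
$$
The penalty has to exceed the likelihood that superfluous terms gain by
fitting the noise, while any excess makes real terms harder to detect. One
would therefore like to know the smallest penalty for which
$\hat q_n\to q^\star$ a.s.

In regular models of bounded order the answer is of order $\log\log n$, as
was discovered by Hannan and Quinn \cite{HQ79}. The problem without a fixed
bound on the order was studied for Markov chains in \cite{CS00,vH11}. A
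general theory for i.i.d.\ observations is due to Gassiat and van Handel
\cite{GvH13}, whose work is our starting point. They bound the pathwise
fluctuations of the likelihood ratio by a dimensional factor times
$\log K(2n)\vee\log\log n$, where $K(n)$ is the constant in an assumed bound
on the local bracketing entropy of a sieve. Under entropy and envelope
conditions on the normalized scores, they also show that the term
$\log\log n$ cannot be removed. This identifies the minimal rate when $K(n)$
is bounded. There is no converse for the term $\log K(n)$, however, so the
theory does not tell us what penalty is needed once the parameters are left
unrestricted.

It is well known that unrestricted parameters change the picture. The
likelihood ratio may diverge in probability \cite{Har85}. Fukumizu
\cite{Fuk03} traced this divergence to the presence of many almost
uncorrelated scores, and obtained a lower bound of order $\log n$ for
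sigmoidal networks by constructing such scores explicitly; see also
\cite{HF08}. In the other direction, Rynkiewicz \cite{Ryn13} derives limit
laws for nonidentifiable regression models from a Donsker condition, and
Mendes \cite{Men26} gives sufficient conditions for consistent order
selection with dependent errors and a growing number of candidate models.
We are not aware of a condition on the penalty that is both necessary and
sufficient for a general class of noncompact models.

The purpose of this paper is to give such a condition for all dictionaries
that are \emph{tame}, that is, definable in an o-minimal structure. The
condition involves a single observable quantity, the \emph{cumulative
leverage}
$$
 T_n(q)=\sum_{i=1}^n\ \sup_{g\in\G_q}
 \frac{g(x_i)^2}{g(x_1)^2+\cdots+g(x_i)^2}.
$$
For every deterministic design with $T_n(1)\to\infty$, we prove that a
nondecreasing rate $\omega(n)=o(n)$ can be used in a penalty
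$\eta(q)\omega(n)$ that is strongly consistent for all functions separated
from the lower order models if and only if $\log T_n(q)=O(\omega(n))$ for
every $q$. Thus the sample size in the usual $\log n$ penalty should be
replaced by the cumulative leverage. In a linear model with i.i.d.\ design
the $i$th summand is of order $1/i$ on average, and the rate of Hannan and
Quinn appears as the logarithm of the harmonic series. If the model can
isolate individual observations, then $T_n(q)=n$. For i.i.d.\ designs, and
models that contain infinitely many linearly independent bounded functions,
we show that a rate violating the condition fails at \emph{every} $f^\star$.
If the model and the law of the design are generated in a polynomially
bounded structure, such as the semialgebraic one, the minimal rate is either
$\log\log n$ or $\log n$. Outside this class, all the rates $(\log n)^\beta$
with $0<\beta<1$ occur.

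Sufficiency is proved by familiar methods: the leverages form an envelope
for a normalized Vapnik--Chervonenkis (VC) class, and envelopes are used in
this way in \cite{Ale87,GK06}. Sums of leverages also appear in stochastic
regression \cite{LW82}, in sampling algorithms under the names of total
sensitivity and online leverage scores \cite{LS10,CMP16}, and in the
generalized eluder dimension \cite{AJZ23}. The main contribution of this
paper is the converse. In general, a class of unit vectors with a large
envelope can have a very small Gaussian supremum. We show that in a tame
model this discrepancy disappears, uniformly over all designs, after taking
linear combinations of a bounded number of functions. The proof adapts the
reparametrization method of Yomdin and Gromov \cite{Yom87,Gro87}, which was
carried over to o-minimal structures in \cite{PW06}.

Our results determine the dependence of the minimal penalty on $n$, but not
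the best factor $\eta(q)$. The lower bounds rely on Gaussian noise and on
the freedom to subtract elements of the model from one another. In
particular, they do not cover mixtures of densities.

Section \ref{sec:pathwise} describes the setting and states the upper and
lower bounds on the likelihood ratio. Section \ref{sec:consist} applies them
to order estimation and works out some examples. The appendices contain the
proofs.

\section{Leverage and the fluctuations of the likelihood}
\label{sec:pathwise}

\subsection{Setting and notation}

Fix an o-minimal structure on the real field. This is a collection of
subsets of the spaces $\R^k$, called \emph{definable}, that contains the
semialgebraic sets, is closed under Boolean operations, products and
projections, and whose subsets of $\R$ are finite unions of points and
intervals. A function is definable if its graph is. There is, for example,
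an o-minimal structure that contains the exponential function and the
restrictions of analytic functions to compact boxes \cite{vdDM96}. We will
use the following facts.
\begin{enumerate}
\item[(F1)] Anything described by a first-order formula in terms of
definable objects (such as a supremum, a limit or a derivative) is
definable. Definable sets are Borel \cite{vdD98}.
\item[(F2)] For every $k$, a definable function of one variable is $C^k$
outside a finite set. The finite members of a definable family of sets have
bounded cardinality \cite{vdD98}.
\item[(F3)] If $D\subseteq\R^d\times\R^k$ is definable, there is $C$ such
that for all $m\ge1$ and $z_1,\ldots,z_m\in\R^k$, there are at most $Cm^d$
distinct sets $\{i:(\theta,z_i)\in D\}$ with $\theta\in\R^d$ \cite{ADHMS16}.
In particular, definable families of sets are VC classes.
\end{enumerate}

Let $E$ be a definable set, and let $(\G_q)_{q\ge0}$ be nonempty classes of
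real functions on $E$ with $\G_0=\{0\}$. The following is in force
throughout the paper.

\begin{aspta}
For all $p,q\ge1$, the following hold.
\begin{enumerate}
\item $\G_q=\{g_\theta:\theta\in\Theta_q\}$, where
$\Theta_q\subseteq\R^{d(q)}$ and $(\theta,x)\mapsto g_\theta(x)$ are
definable.
\item $\G_q$ is closed under multiplication by real numbers, and
$\G_p+\G_q\subseteq\G_{p+q}$.
\end{enumerate}
\end{aspta}

The classes are then nested. We put $d(0)=0$.

\begin{example}
Assumption A holds for the linear combinations of $q$ elements of any
definable dictionary. This includes splines with free knots, real
exponential sums, Gaussian radial basis functions with free centers and
widths, and sums of trees of fixed depth. It also includes sums of neural
networks of a fixed architecture with any of the common activation
functions; see \cite{Kra26} for a catalogue. The functions need not be
continuous or bounded. Sinusoids of unbounded frequency are not definable.
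\end{example}

Let $x_1,x_2,\ldots\in E$ be a deterministic sequence, let
$f^\star\in\G_{q^\star}$, and let $Y_i=f^\star(x_i)+\varepsilon_i$ with
$\varepsilon_i$ i.i.d.\ standard Gaussian. We identify a function with the
sequence of its values on the design, and write
$\langle u,v\rangle_n=\sum_{i\le n}u_iv_i$ and
$\|u\|_n^2=\langle u,u\rangle_n$. The log-likelihood
$\ell_n(f)=-\frac12\|Y-f\|_n^2$ satisfies
\begin{equation}
\label{eq:lik}
 \ell_n(f^\star+u)-\ell_n(f^\star)=
 \langle\varepsilon,u\rangle_n-\tfrac12\|u\|_n^2.
\end{equation}
Our object of study is the likelihood ratio
$$
 \Lambda_n(q)=\sup_{f\in\G_q}\ell_n(f)-\ell_n(f^\star),
$$
which is finite, and is measurable by (F1). With the convention $0/0=0$, let
$$
 h_i(q)=\sup_{g\in\G_q}\frac{g(x_i)^2}{\|g\|_i^2},\qquad
 T_n(q)=\sum_{i=1}^nh_i(q),\qquad
 S_n(q)=\sum_{i=1}^n\sup_{g\in\G_q}\frac{g(x_i)^2}{\|g\|_n^2}.
$$
We call $T_n(q)$ the cumulative leverage and $S_n(q)$ the \emph{total
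leverage}. Both are nondecreasing in $q$, and $S_n(q)\le T_n(q)\le n$.
Neither depends on $f^\star$ or on the responses. By the Abel--Dini theorem,
$T_n(q)\to\infty$ as soon as $\|g\|_n\to\infty$ for some $g\in\G_q$.

\subsection{Upper bound}

For $q\ge q^\star$, define
$$
 Z_n(q)=\sup\{\langle\varepsilon,u\rangle_n:
 u=s(f-f^\star),~s\in\R,~f\in\G_q,~\|u\|_n\le1\}.
$$
It is clear from (\ref{eq:lik}) that $0\le\Lambda_n(q)\le\frac12Z_n(q)^2$.

\begin{thm}
\label{thm:upper}
There are constants $A(q)\ge0$, depending only on the classes $\G_q$, with
the following property. For every design and every $f^\star\in\G_{q^\star}$
there is an a.s.\ finite random variable $W$ such that
$$
 \Lambda_n(q)\le\tfrac12Z_n(q)^2\le
 (d(q)+3)\log(2+T_n(2q))+A(q)+W
$$
simultaneously for all $n\ge1$ and $q\ge q^\star$.
\end{thm}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. The bound
has no separate iterated logarithm term, as the cost of uniformity in time
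is already contained in $T_n$.

\subsection{Lower bound}

The following deterministic result is the core of the paper.

\begin{thm}
\label{thm:inverse}
For every $q\ge1$ there exist an integer $q'$ and $c>0$ with the following
property. For all $n$ and $x_1,\ldots,x_n\in E$, there are
$N=\lfloor c\,S_n(q)^c\rfloor$ functions $g_1,\ldots,g_N\in\G_{q'}$ such
that
$$
 \|g_j\|_n=1,\qquad
 |\langle g_j,g_l\rangle_n|\le\frac1{2N}\quad\text{for }j\ne l.
$$
\end{thm}

To see why one must pass from $q$ to $q'$, consider the $n$ vectors obtained
by adding $n^{-1/4}$ to one coordinate of the constant unit vector in
$\R^n$. Their total leverage is of order $\sqrt n$, although they are almost
identical. It is their differences that contain many orthogonal directions.
The theorem states that in a tame class, whatever is responsible for a large
leverage can be exposed by a bounded number of such cancellations. The
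number does not depend on the design. This leads to a converse of Theorem
\ref{thm:upper}.

\begin{thm}
\label{thm:lower}
For every $q\ge1$ there exist an integer $q'$ and $c>0$ such that, for every
design with $T_n(q)\to\infty$ and every $f^\star\in\G_{q^\star}$,
$$
 \liminf_{n\to\infty}\frac1{\log T_n(q)}
 \max_{k\le n}\Lambda_k(q^\star+q')\ge c\quad\text{a.s.}
$$
\end{thm}

The same arguments characterize the models in which the likelihood ratio
stays bounded in probability, as it does in Wilks' theorem.

\begin{cor}
\label{cor:wilks}
For any design and any $f^\star\in\G_{q^\star}$, the sequence
$(\Lambda_n(q))_{n\ge1}$ is tight for every $q\ge q^\star$ if and only if
$\sup_nS_n(q)<\infty$ for every $q$.
\end{cor}

Note that $S_n(q)$ is the squared empirical norm of the envelope of the
normalized class. A square integrable envelope is usually one of several
sufficient conditions, as in \cite{GvH13,Ryn13}. Here its empirical version,
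imposed at all orders, is both necessary and sufficient.

Theorem \ref{thm:inverse} is proved in Appendix \ref{app:inverse}, and the
other two results in Appendix \ref{app:lower}.

\section{Minimal penalties for order estimation}
\label{sec:consist}

\subsection{Arbitrary designs}

We say that $f^\star\in\G_{q^\star}$ \emph{has order} $q^\star$ if
$q^\star=0$ or
\begin{equation}
\label{eq:sep}
 \liminf_{n\to\infty}\frac1n\inf_{f\in\G_{q^\star-1}}\|f-f^\star\|_n^2>0.
\end{equation}
Let $\hat q_n$ be the smallest maximizer over all $q\ge0$ of
$\sup_{f\in\G_q}\ell_n(f)-\pen(n,q)$, with $\hat q_n=\infty$ if there is no
maximizer. A penalty is \emph{strongly consistent} if $\hat q_n\to q^\star$
a.s.\ for every $q^\star\ge0$ and every $f^\star$ of order $q^\star$. By a
\emph{rate} we mean a positive nondecreasing sequence $\omega(n)=o(n)$.

\begin{thm}
\label{thm:main}
Consider any design with $T_n(1)\to\infty$.
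\begin{enumerate}
\item The following penalty is strongly consistent:
$$
 \pen(n,q)=\sum_{p=1}^q\big\{(d(p)+4)\log(2+T_n(2p))+A(p)\big\}.
$$
\item Let $\omega$ be a rate. There exists an increasing function $\eta$
such that $\eta(q)\,\omega(n)$ is a strongly consistent penalty if and only
if
\begin{equation}
\label{eq:criterion}
 \limsup_{n\to\infty}\frac{\log T_n(q)}{\omega(n)}<\infty
 \quad\text{for every }q\ge1.
\end{equation}
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:main}. The penalty in the first part
does not involve $f^\star$, and it adapts to the design. The constants
$A(p)$, which we do not compute, serve only to control infinitely many
orders at once. If the order is bounded a priori, the proof shows that they
can be omitted, and the penalty is then completely explicit.

\subsection{Random designs}
\label{sec:random}

From now on, let $x_1,x_2,\ldots$ be i.i.d.\ with law $\nu$ and independent
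of the noise, and assume that some $g\in\G_1$ does not vanish $\nu$-a.e. The
previous results apply conditionally on the design. In this setting we say
that $f^\star\in\G_{q^\star}$ has order $q^\star$ if it is not a limit in
$\nu$-probability of elements of $\G_{q^\star-1}$. Then (\ref{eq:sep}) holds
a.s., by the uniform law of large numbers for the VC class of functions
$(f-f^\star)^2\wedge1$.

In Theorem \ref{thm:main}, a rate that violates (\ref{eq:criterion}) is only
shown to fail for some $f^\star$. For random designs more is true.

\begin{thm}
\label{thm:random}
For every rate $\omega$, condition (\ref{eq:criterion}) has probability zero
or one.
\begin{enumerate}
\item If it has probability one, there is a nonrandom increasing $\eta$ such
that the penalty $\eta(q)\,\omega(n)$ is strongly consistent.
\item Suppose that it has probability zero, and that the bounded functions
in $\bigcup_q\G_q$ span an infinite dimensional subspace of $L^2(\nu)$. Then
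for every increasing $\eta$, every $q^\star$ and every
$f^\star\in\G_{q^\star}$, the penalty $\eta(q)\,\omega(n)$ gives
$\hat q_n\ne q^\star$ infinitely often a.s.
\end{enumerate}
\end{thm}

This is proved in Appendix \ref{app:random}. To apply the theorem, we
compare $T_n(q)$ with a deterministic quantity. For $t\ge1$, let
\begin{align*}
 H_q(x,t)&=\sup\Big\{g(x)^2\wedge1:g\in\G_q,~
 \int(g^2\wedge1)\,d\nu\le\frac1t\Big\},\\
 K_q(t)&=t\int H_q(x,t)\,\nu(dx).
\end{align*}
The superlevel sets of $H_q(\cdot,t)$ are projections of Borel sets, so the
integral is defined. As $\int(g^2\wedge1)d\nu$ is comparable to the squared
Hellinger distance between the laws of an observation under $f^\star$ and
$f^\star+g$, the function $K_q$ is a Hellinger version of the capacity
function of \cite{Ale87,GK06}.

\begin{prop}
\label{prop:capacity}
For every $q\ge1$ we have a.s., for all sufficiently large $n$,
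$$
 c\log n\vee\frac{K_q(n\log^3n)}{\log^6n}\le T_n(q)\le
 \log^6n\sup_{1\le t\le2n}K_q(t),
$$
where $c>0$ is a universal constant.
\end{prop}

A structure is \emph{polynomially bounded} if every definable function of
one variable grows at most polynomially at infinity. The semialgebraic and
globally subanalytic structures have this property \cite{vdDM96}.

\begin{cor}
\label{cor:gap}
Suppose that the structure is polynomially bounded. Suppose also that $\nu$
is the law of $\psi(U)$, where $\psi$ is definable and $U$ takes values in a
bounded definable set, on which its Lebesgue density is bounded away from
zero and infinity. Then there are constants $a(q)\in[0,1]$ such that
$$
 \log T_n(q)=a(q)\log n+O(\log\log n)\quad\text{a.s.}
$$
If all $a(q)$ vanish, (\ref{eq:criterion}) is a.s.\ equivalent to
$\liminf_n\omega(n)/\log\log n>0$. Otherwise, it is a.s.\ equivalent to
$\liminf_n\omega(n)/\log n>0$.
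\end{cor}

Proposition \ref{prop:capacity} and Corollary \ref{cor:gap} are proved in
Appendix \ref{app:capacity}.

\subsection{Examples}

\begin{example}[Splines and networks]
Let $\phi(x,\theta)=(x-\theta)_+^m$, where $\theta$ ranges over an interval
that contains the design in its interior. The class $\G_{m+2}$ contains
B-splines of arbitrarily small support, so $T_n(m+2)=n$ for every design
with distinct points. The minimal rate is $\log n$, however smooth the
spline and even if the knots range over a compact set. The same holds in any
dimension for networks with one hidden layer of ReLU or $\tanh$ units and
unrestricted weights, as three units can concentrate on a slab that contains
a single design point.
\end{example}

\begin{example}[Exponential sums]
\label{ex:exp}
Let $\phi(x,\theta)=e^{\theta x}$ with $\theta\in\R$, and let $\nu$ be
uniform on $(0,1)$. The Remez inequality of Borwein and Erd\'elyi
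\cite{BE00} implies that for some $c_q>0$, every $g\in\G_q$ satisfies
$|g|\ge c_q|g(0)|$ on a subset of $[-1,1]$ of measure at least $1/2$.
Rescaling to the largest subinterval of $(0,1)$ centered at $x$ gives
$$
 H_q(x,t)\le1\wedge\frac{C_q}{t\,(x\wedge(1-x))},\qquad
 K_q(t)=O(\log t).
$$
Thus the minimal rate is $\log\log n$, with no restriction on the exponents.
\end{example}

\begin{example}[Gaussian bumps]
Let $\phi(x,\theta)=e^{-(x-\theta)^2/2}$ with $\theta\in\R$, and let $\nu$
have a density $\rho$ on $\R$ such that $\log\rho$ is Lipschitz. For
$g\in\G_q$, the function $y\mapsto e^{y^2/2}g(x+y)$ is an exponential sum,
so the inequality of Example \ref{ex:exp} gives
$H_q(x,t)\le1\wedge C_q/(t\rho(x))$. A multiple of the single bump centered
at $x$ gives the reverse inequality with a different constant. Therefore
$$
 K_q(t)\asymp\int(1\wedge t\rho(x))\,dx.
$$
For $\rho(x)\propto\exp\{-\log^{1/\beta}(e+|x|)\}$ with $0<\beta<1$, we
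obtain $\log K_q(t)\sim(\log t)^\beta$, and the minimal rate is
$(\log n)^\beta$. For the same dictionary, the rate is $\log\log n$ under a
Laplace design and $\log n$ under a Cauchy design.
\end{example}

\appendix

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

In the appendices, $c$ and $C$ denote positive constants that may change
from line to line. We use chaining, Sudakov's inequality and Gaussian
concentration without further comment; see \cite{BLM13}. The packing
argument in the following lemma is due to Dudley \cite{Dud78}.

\begin{lem}
\label{lem:cover}
Let $\mathcal V\subseteq\R^n$ satisfy
$\sum_i\sup_{v\in\mathcal V}v_i^2\le T$. Suppose that for every $m\ge1$, the
sets $\{(i,y):y<v_i\}$, $v\in\mathcal V$, have at most $C_0m^D$ distinct
traces on any $m$ points. Then there is $C=C(C_0,D)$ such that the following
hold.
\begin{enumerate}
\item For $0<\delta\le\sqrt T$, the set $\mathcal V$ is covered by at most
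$\mathcal N(\delta)=C(T/\delta^2)^{D+1/4}$ Euclidean balls of radius $\delta$
with centers in $\mathcal V$.
\item If $\mathcal V$ contains $0$ and lies in the unit ball, and if
$T\ge3$, then for all $z\ge0$
$$
 \PP\Big[\tfrac12\Big(\sup_{v\in\mathcal V}\langle\varepsilon,v\rangle_n
 \Big)^2>(D+\tfrac34)\log T+C(1+z)\Big]\le e^{-z}.
$$
\end{enumerate}
\end{lem}

\begin{proof}
Let $F_i=\sup_v|v_i|$; we may assume that $F\ne0$. Consider the probability
measure on $\{(i,y):|y|\le F_i\}$ with density proportional to $F_i$. The
symmetric difference of the sets attached to $v$ and $v'$ has measure at
least
$$
 \frac1{2T}\sum_iF_i|v_i-v_i'|\ge\frac{\|v-v'\|_n^2}{4T}.
$$
Let $N\ge2$ elements of $\mathcal V$ be $\delta$-separated, and put
$\alpha=\delta^2/4T$. By a union bound,
$m=\lceil2\alpha^{-1}\log N\rceil$ independent points distinguish all the $N$
sets with positive probability. Hence $N\le C_0(1+2\alpha^{-1}\log N)^D$,
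which implies $N\le C\alpha^{-D-1/4}$. This proves the first claim.

Chaining from the scale $\delta_0=1/\log T$ downward now gives
\begin{align*}
 \EE\sup_{v\in\mathcal V}\langle\varepsilon,v\rangle_n
 &\le\sqrt{2\log\mathcal N(\delta_0)}
 +C\int_0^{\delta_0}\sqrt{\log\mathcal N(\delta)}\,d\delta\\
 &\le\sqrt{(2D+1)\log T}+C.
\end{align*}
The supremum exceeds its mean by more than $\sqrt{2z}$ with probability at
most $e^{-z}$. The second claim follows by squaring.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $q\ge q^\star$, $j\ge2$, and $n$ such that $T_n(2q)\le2^j$. Let
$\mathcal V$ consist of the vectors $(u(x_i)\mathbf 1_{i\le k})_{i\le n}$,
where $k\le n$, $u=s(f-f^\star)$, $f\in\G_q$ and $\|u\|_k\le1$. As
$u\in\G_{2q}$, we have $u(x_i)^2\le h_i(2q)$ for $i\le k$. The envelope
condition of Lemma \ref{lem:cover} thus holds with $T=2^j$.

On a set of $m$ points there are at most $m+1$ essentially different choices
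of $k$. For each of them, (F3) bounds the number of traces by $Cm^{d(q)+1}$.
The constant is uniform over $f^\star\in\G_q$, as we may include the
parameter of $f^\star$ in the points $z_i$ of (F3). Therefore, the lemma
applies with $D=d(q)+2$.

We choose $z=w+q+2\log j$, and let $n$ increase through all values with
$T_n(2q)\le2^j$. Summing over $q$ and $j$, we find that with probability at
least $1-2e^{-w}$,
$$
 \tfrac12Z_n(q)^2\le(d(q)+\tfrac{11}4)\,j\log2+C_q(1+w+q+2\log j)
$$
for all $n,q,j$ such that $T_n(2q)\le2^j$. For the smallest admissible $j$,
the right-hand side is at most $(d(q)+3)\log(2+T_n(2q))+C_q'(1+w)$. Almost
surely, this event occurs for some integer $w\ge0$. For the smallest such
$w$, we may take $A(q)=C_q'(1+q)$ and $W=w\max_{p\le w}C_p'$.
\end{proof}

\section{Proof of Theorem \ref{thm:inverse}}
\label{app:inverse}

The proof has three steps. We first show that on $m$ points, a definable
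family is approximated to high order by short linear combinations of a small
set of its members. We then deduce that the total leverage is small if all
such combinations are spread out with respect to a single measure. Finally,
the absence of such a measure lets us choose almost orthogonal functions one
after another.

\begin{lem}
\label{lem:interp}
Let $F:(0,1)^p\times\mathcal A\to\R$ be definable, and let $r\ge1$ be an
integer. There is a constant $C$ with the following property. For all
$m\ge1$, $a_1,\ldots,a_m\in\mathcal A$ and $0<\delta\le1$, there is a set
$\Xi\subseteq(0,1)^p$ with
$$
 |\Xi|\le C\,m^{5p}\,\delta^{-p/r}
$$
such that for every $\theta\in(0,1)^p$ one can find
$\theta_1,\ldots,\theta_{r^p}\in\Xi$ and $c_1,\ldots,c_{r^p}\in\R$ with
$$
 \Big|F(\theta,a_i)-\sum_lc_lF(\theta_l,a_i)\Big|\le C\delta
 \quad\text{for all $i$ such that }|F(\theta,a_i)|\le1.
$$
\end{lem}

\begin{proof}
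We use induction on $p$, the case $p=0$ being trivial. Write
$\theta=(\theta',t)$ with $t\in(0,1)$, and let $F_a(t)=F(\theta',t,a)$.
Signs take values in $\{-,0,+\}$.

\textbf{Step 1} (\emph{breakpoints}). For $a,b\in\mathcal A$, let
$\Sigma(\theta',a,b)$ consist of $0$, $1$, and the points of $(0,1)$ that
have no neighborhood on which all of the following hold:
\begin{enumerate}
\item[(i)] $F_a$ and $F_b$ are $C^{r+1}$;
\item[(ii)] each of $|F_a|-1$, $F_b'$ and $|F_a'|-|F_b'|$ has constant sign;
\item[(iii)] if $F_b'\ne0$, then $\big(\frac1{F_b'}\frac d{dt}\big)^sF_a$
has constant sign for each $1\le s\le r+1$.
\end{enumerate}
By (F1) and (F2), this is a definable family of finite sets of bounded
cardinality. Its $k$th smallest element (taken to be $1$ if there is none)
is a definable function of $(\theta',a,b)$. Letting $a,b$ range over
$a_1,\ldots,a_m$, we obtain at most $Cm^2$ functions $\sigma(\theta')$, which
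we call breakpoints.

Fix $\theta'$, and let $I=(\sigma(\theta'),\tilde\sigma(\theta'))$ be an
interval between consecutive distinct breakpoints. By connectedness,
(i)--(iii) hold on $I$ for all pairs $a_i,a_j$. In particular, the set
$J=\{i:|F_{a_i}(t)|\le1\}$ is the same for all $t\in I$. If it is empty,
there is nothing to approximate on $I$. Otherwise, there is $j\in J$ such
that $|F_{a_i}'|\le|F_{a_j}'|$ throughout $I$ for all $i\in J$.

\textbf{Step 2} (\emph{reparametrization}). For $0<\lambda<1$ we define a
point $\tau_\lambda$ as follows. If $F_{a_j}$ is bounded, continuous and
strictly monotone on $I$, let $\tau_\lambda\in I$ solve
$$
 F_{a_j}(\tau_\lambda)=(1-\lambda)F_{a_j}(\sigma+)
 +\lambda F_{a_j}(\tilde\sigma-).
$$
In all other cases let $\tau_\lambda=(1-\lambda)\sigma+\lambda\tilde\sigma$.
For our choice of $I$ and $j$, the second case occurs only when all the
$F_{a_i}$, $i\in J$, are constant on $I$. In either case
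$\lambda\mapsto\tau_\lambda$ maps $(0,1)$ onto $I$. For $i\in J$, the
function $G_i(\lambda)=F_{a_i}(\tau_\lambda)$ satisfies $|G_i'|\le2$, and
its derivatives of orders $1,\ldots,r+1$ have constant sign. It follows that
\begin{equation}
\label{eq:deriv}
 |G_i^{(s)}(\lambda)|\le C\,(\lambda\wedge(1-\lambda))^{1-s},
 \qquad1\le s\le r.
\end{equation}
Indeed, for $s<r$ the function $|G_i^{(s+1)}|$ is monotone. It is thus at
least $|G_i^{(s+1)}(\lambda)|$ on one of the two intervals of length
$(\lambda\wedge(1-\lambda))/2$ adjacent to $\lambda$. Integrating over that
interval, we obtain the bound for $s+1$ from the bound for $s$.

\textbf{Step 3} (\emph{interpolation}). For $1\le k\le1+\log_2(1/\delta)$,
divide $[2^{-k-1},2^{-k}]$ and its reflection about $1/2$ into
$\lceil(2^{-k}/\delta)^{1/r}\rceil$ equal pieces, and put $r$ equally spaced
nodes in each piece. There are at most $C\delta^{-1/r}$ nodes, and they
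depend only on $\delta$ and $r$. By (\ref{eq:deriv}), Lagrange interpolation
approximates $G_i$ within $C\delta$ on each piece. Its coefficients are
bounded and do not depend on $i$. Any remaining $\lambda$ lies within
$\delta$ of a node, and there we use $|G_i'|\le2$.

Now form a list $\mathcal L$ of functions of $\theta'$. It consists of the
breakpoints, and of the functions $\tau_\lambda$ for all pairs of
breakpoints $\sigma,\tilde\sigma$, all $j\le m$ and all nodes $\lambda$.
Wherever such a function is undefined or lies outside $(0,1)$, give it the
value $1/2$. Then $|\mathcal L|\le Cm^5\delta^{-1/r}$. We have shown that
for every $(\theta',t)$ there are $\tau^1,\ldots,\tau^r\in\mathcal L$ and
coefficients with $\sum_l|c_l|\le C$ such that
\begin{equation}
\label{eq:onedim}
 \max_l|F_{a_i}(\tau^l(\theta'))|\le1,\qquad
 \Big|F_{a_i}(t)-\sum_{l=1}^rc_lF_{a_i}(\tau^l(\theta'))\Big|\le C\delta
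\end{equation}
whenever $|F_{a_i}(t)|\le1$. (If $t$ is itself a breakpoint, we use that
breakpoint.)

\textbf{Step 4} (\emph{induction}). Each element of $\mathcal L$ is
specified by at most five of the $a_i$, a real number $\lambda$, and a
bounded number of discrete choices. By (F1), the list is therefore contained
in a single definable family $\tau(\theta';\beta)$, which does not depend on
$m$, $\delta$ or the $a_i$. We apply the induction hypothesis to the
definable function
$$
 \tilde F(\theta',(a,\beta))=F(\theta',\tau(\theta';\beta),a)
$$
at the points $(a_1,\beta),\ldots,(a_m,\beta)$, once for each element
$\tau(\cdot;\beta)$ of the list. This yields sets
$\Xi_\beta\subseteq(0,1)^{p-1}$, and we put
$$
 \Xi=\bigcup_\beta\{(\theta',\tau(\theta';\beta)):\theta'\in\Xi_\beta\}.
$$
This set has the required cardinality. By the first inequality in
(\ref{eq:onedim}), each of the $r$ terms in the second inequality is
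approximated within $C\delta$, for all relevant $i$ at once, by a
combination of $r^{p-1}$ terms with parameters in $\Xi$. As
$\sum_l|c_l|\le C$, the proof is complete.
\end{proof}

We cannot apply this lemma to the entire design, as the resulting bound
would depend on $n$. The hypothesis of the next result allows us to replace
the design by a subset whose size does not depend on $n$.

\begin{prop}
\label{prop:spread}
For every $q\ge1$ there exist $q'\ge q$ and $C$ with the following property.
Let $x_1,\ldots,x_n\in E$, let $0<\alpha\le1/2$, and let $\mu$ be a
probability measure on $\{1,\ldots,n\}$ with all $\mu_i>0$. If
\begin{equation}
\label{eq:spread}
 \mu\{i:|u(x_i)|\ge\alpha\sqrt{\mu_i}\,\|u\|_n\}\ge\alpha
 \quad\text{for all }u\in\G_{q'},
\end{equation}
then $S_n(q)\le C\alpha^{-C}$.
\end{prop}

\begin{proof}
Setting $g_\theta=0$ outside $\Theta_q$ and changing coordinates, we may
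assume that $\Theta_q=(0,1)^p$ with $p\ge1$. Let $q'=(1+p^p)q$ and
$B=\sqrt{2/\alpha}$.

If $g\in\G_q$ and $\|g\|_n\le1$, then
$\mu\{i:|g(x_i)|>B\sqrt{\mu_i}\}\le\alpha/2$. For such $g$ and any
$u\in\G_{q'}$, the set
$$
 \{i:|u(x_i)|\ge\alpha\sqrt{\mu_i}\,\|u\|_n,~|g(x_i)|\le B\sqrt{\mu_i}\}
$$
therefore has $\mu$-measure at least $\alpha/2$. Regarding the thresholds
$\alpha\|u\|_n$ and $B$ as free parameters, we see that these sets are traces
of a fixed definable family on the points $(x_i,\mu_i)$. Their VC dimension
is thus bounded in terms of $q$ and the model alone. By the $\epsilon$-net
theorem \cite{HW87}, there is a set $I$ of at most $C\alpha^{-2}$ indices
that meets all of them.

Apply Lemma \ref{lem:interp} with $r=p$ to the function
$F(\theta,(x,w))=w\,g_\theta(x)$ and the points
$a_i=(x_i,1/(B\sqrt{\mu_i}))$, $i\in I$. Let $V_\delta\subseteq\R^n$ be the
span of $\{g_\theta:\theta\in\Xi\}$. For $g\in\G_q$ with $\|g\|_n\le1$, the
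lemma provides a combination $\tilde g$ of $p^p$ of these functions such
that $u=g-\tilde g$ satisfies
$$
 |u(x_i)|\le CB\delta\sqrt{\mu_i}\quad
 \text{whenever $i\in I$ and }|g(x_i)|\le B\sqrt{\mu_i}.
$$
But $u\in\G_{q'}$, so that at one such index we also have
$|u(x_i)|\ge\alpha\sqrt{\mu_i}\,\|u\|_n$. Hence
$\|u\|_n\le CB\delta/\alpha$. We have thus found $1\le M\le C\alpha^{-C}$
such that, for all $0<\delta\le1$,
$$
 \dim V_\delta\le M/\delta,\qquad
 \sup_{g\in\G_q,\,\|g\|_n\le1}\operatorname{dist}(g,V_\delta)\le M\delta.
$$

Let $U_{-1}=\{0\}$ and $U_j=V_1+V_{1/2}+\cdots+V_{2^{-j}}$, and let $P_j$ be
the orthogonal projection on $U_j\ominus U_{j-1}$. Then
$\operatorname{Tr}P_j\le2^{j+1}M$. Every $g$ as above satisfies
$g=\sum_{j\ge0}P_jg$ and $\|P_jg\|_n\le2^{1-j}M$. As
$|(P_jg)_i|\le(P_j)_{ii}^{1/2}\|P_jg\|_n$, the triangle inequality gives
$$
 \sqrt{S_n(q)}\le\sum_{j\ge0}2^{1-j}M\sqrt{\operatorname{Tr}P_j}
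 \le CM^{3/2}.
$$
This is the desired bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Let $q'$ and $C$ be as in Proposition \ref{prop:spread}. We may assume that
$N\ge1$. Put $\alpha=1/(16N^3)$. If $c$ is sufficiently small, then
$1\le N\le cS_n(q)^c$ implies $S_n(q)>C\alpha^{-C}$, so that
(\ref{eq:spread}) fails for every $\mu$.

Suppose that $g_1,\ldots,g_j$ have been chosen, where $0\le j<N$, and let
$$
 \mu_i=\frac1N\sum_{l=1}^jg_l(x_i)^2+\frac{N-j}{Nn}.
$$
There is $u\in\G_{q'}$ for which the set $D$ in (\ref{eq:spread}) has
$\mu(D)<\alpha$. Necessarily $\|u\|_n>0$, and we normalize so that
$\|u\|_n=1$. For $l\le j$, we then have
$$
 |\langle u,g_l\rangle_n|\le\|g_l\mathbf 1_D\|_n+\|u\mathbf 1_{D^c}\|_n
 \le\sqrt{N\alpha}+\alpha\le\frac1{2N}.
$$
We can therefore take $g_{j+1}=u$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

If $g\in\G_p$ and $\|g\|_k=1$, then optimizing (\ref{eq:lik}) over the
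multiples of $g$ gives
\begin{equation}
\label{eq:direction}
 \Lambda_k(q^\star+p)\ge\tfrac12\langle\varepsilon,g\rangle_k^2.
\end{equation}
Moreover, if $v_1,\ldots,v_N\in\R^n$ are unit vectors with pairwise inner
products at most $1/2$, then Sudakov's inequality and concentration give
\begin{equation}
\label{eq:sudakov}
 \PP\Big[\max_{j\le N}\langle\varepsilon,v_j\rangle_n
 <c_0\sqrt{\log N}\Big]\le N^{-c_0}
\end{equation}
for a universal constant $c_0>0$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $q'\ge q$ be as in Theorem \ref{thm:inverse}, and suppose that
$T=T_n(q)$ is sufficiently large. We claim that there are at least $T^c$
unit vectors of the form $(g(x_i)\mathbf 1_{i\le k})_{i\le n}$, with
$g\in\G_{q'}$ and $k\le n$, whose pairwise inner products are at most $1/2$.

If $S_k(q)\ge\sqrt T$ for some $k\le n$, this follows from Theorem
\ref{thm:inverse}. Suppose instead that $S_k(q)<\sqrt T$ for all $k\le n$.
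As $h_i(q)\le1$, we can find $\lfloor T/(4\sqrt T+1)\rfloor$ disjoint blocks
$(k,k']\subseteq(0,n]$ on each of which $\sum_ih_i(q)>4\sqrt T$. For such a
block,
$$
 \sum_{k<i\le k'}\sup_{g\in\G_q}\frac{g(x_i)^2}{\|g\|_i^2}
 >4S_{k'}(q)\ge
 4\sum_{k<i\le k'}\sup_{g\in\G_q}\frac{g(x_i)^2}{\|g\|_{k'}^2}.
$$
Hence there are $i\in(k,k']$ and $g\in\G_q$ with $\|g\|_{k'}=1$ and
$\|g\|_k\le\|g\|_i<1/2$. The vector $(g(x_l)\mathbf 1_{l\le k'})_{l\le n}$
has inner product at most $1/2$ with the vectors attached to the earlier
blocks, as these are supported in $[1,k]$. This proves the claim.

By (\ref{eq:direction}) and (\ref{eq:sudakov}), we conclude that
$$
 \PP\Big[\max_{k\le n}\Lambda_k(q^\star+q')<c\log T_n(q)\Big]
 \le T_n(q)^{-c}.
$$
Apply the Borel--Cantelli lemma along the times
$n_j=\min\{n:T_n(q)\ge2^j\}$. The result for all $n$ follows, as the maximum
is nondecreasing in $n$ and $T_n(q)<2^{j+1}$ for $n<n_{j+1}$.
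\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wilks}]
Suppose that $S_n(2q)$ is bounded. Apply Lemma \ref{lem:cover} to the set
that defines $Z_n(q)$, with $T=3\vee S_n(2q)$ and $D=d(q)+1$. It follows that
$\Lambda_n(q)$ is tight. Conversely, if $S_n(q)\to\infty$ along a
subsequence, then Theorem \ref{thm:inverse}, (\ref{eq:direction}) and
(\ref{eq:sudakov}) show that $\Lambda_n(q^\star+q')\to\infty$ in probability
along that subsequence.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Write $b_n(q)=(d(q)+4)\log(2+T_n(2q))+A(q)$.

\begin{lem}
\label{lem:suff}
Let $T_n(1)\to\infty$. Suppose that $\pen(n,q)=o(n)$ for each $q$, and that
for all sufficiently large $n$
$$
 \pen(n,q)-\pen(n,q-1)\ge b_n(q)\quad\text{for all }q\ge1.
$$
Then the penalty is strongly consistent.
\end{lem}

\begin{proof}
Once $n$ is large enough that also $\log(2+T_n(1))>W$, Theorem
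\ref{thm:upper} gives
$$
 \Lambda_n(q)-\Lambda_n(q^\star)\le\Lambda_n(q)<b_n(q)
 \le\pen(n,q)-\pen(n,q^\star)
$$
for all $q>q^\star$. Thus the order is eventually not overestimated. If
$q^\star\ge1$ and $f\in\G_{q^\star-1}$, then by (\ref{eq:lik})
\begin{align*}
 \ell_n(f)-\ell_n(f^\star)
 &\le Z_n(q^\star)\|f-f^\star\|_n-\tfrac12\|f-f^\star\|_n^2\\
 &\le Z_n(q^\star)^2-\tfrac14\|f-f^\star\|_n^2.
\end{align*}
As $T_n\le n$, Theorem \ref{thm:upper} shows that
$Z_n(q^\star)^2=O(\log n)$ a.s. By (\ref{eq:sep}), we have
$\Lambda_n(q^\star-1)\le-cn$ eventually, while $\Lambda_n(q^\star)\ge0$ and
the penalties are $o(n)$. Thus the order is eventually not underestimated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first part is immediate from Lemma \ref{lem:suff}. If
(\ref{eq:criterion}) holds, the lemma applies to $\eta(q)\omega(n)$ with
$\eta(0)=0$ and
$$
 \eta(q)-\eta(q-1)=\sup_nb_n(q)/\omega(n)<\infty.
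$$

Conversely, suppose that $\omega(n_j)=o(\log T_{n_j}(q))$ for some $q$ and
some $n_j\to\infty$. Take $f^\star=0$, which has order $0$. By Theorem
\ref{thm:lower}, there are a.s.\ times $k_j\le n_j$ such that
$\Lambda_{k_j}(q')\ge c\log T_{n_j}(q)$ for all large $j$. As each
$\Lambda_k(q')$ is finite, $k_j\to\infty$. Since
$\omega(k_j)\le\omega(n_j)$, we have for any $\eta$
$$
 \Lambda_{k_j}(q')-\Lambda_{k_j}(0)>(\eta(q')-\eta(0))\,\omega(k_j)
$$
for all large $j$. Hence $\hat q_k\ne0$ infinitely often a.s.
\end{proof}

\section{Proof of Theorem \ref{thm:random}}
\label{app:random}

In the remaining appendices we work in the setting of section
\ref{sec:random}. We begin with two consequences of exchangeability.

\begin{lem}
\label{lem:exch}
There is a universal constant $c>0$ such that for every $q\ge1$ we have
a.s., for all sufficiently large $n$,
$$
 c\log n\le T_n(q)\le\log^4n\,\max_{k\le n}S_k(q).
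$$
\end{lem}

\begin{proof}
Fix $g\in\G_1$ that does not vanish a.e., and let
$E_l=\{\|g\|_{2^{l+1}}^2\ge2\|g\|_{2^l}^2\}$. The events
$E_{l+1},E_{l+2},\ldots$ are unchanged if the two halves of
$x_1,\ldots,x_{2^{l+1}}$ are exchanged. Conditionally on these events, $E_l$
therefore has probability at least $1/2$. It follows that the number of
$l\le L$ for which $E_l$ occurs stochastically dominates a
$\mathrm{Binomial}(L,1/2)$ variable, and so is eventually at least $L/4$ a.s.
On $E_l$ we have $\sum_{2^l<i\le2^{l+1}}h_i(q)\ge1/2$, provided that
$\|g\|_{2^l}>0$. This proves the lower bound.

Next, $h_k(q)$ is one of the $k$ exchangeable terms whose sum is $S_k(q)$,
so that $\EE[h_k(q)/S_k(q)]\le1/k$. By Markov's inequality and the
Borel--Cantelli lemma, $\sum_{k\le2^l}h_k(q)/S_k(q)\le l^3$ eventually a.s.
The upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
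A permutation of finitely many $x_i$ changes only finitely many $h_i(q)$. As
$T_n(q)\to\infty$, the limit superior in (\ref{eq:criterion}) is a.s.\
constant by the Hewitt--Savage law.

Suppose that these constants are all finite. Then $\omega(n)\to\infty$, and
$\limsup_nb_n(q)/\omega(n)$ is a finite constant for each $q$. Choose
$\eta(q)-\eta(q-1)$ strictly larger than this constant, and so large that
$\sup_nb_n(q)/\omega(n)$ exceeds it with probability at most $2^{-q}$. By the
Borel--Cantelli lemma, the hypothesis of Lemma \ref{lem:suff} holds for
almost every design. This proves the first part.

For the second part, choose $q\ge2q^\star\vee1$ for which the limit superior
is infinite, and write $T_n=T_n(q)$. We condition on a design for which this
is the case and for which the a.s.\ statements used below hold. We let $n$
run through a subsequence on which $\omega(n)=o(\log T_n)$. It suffices to
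find $p>q^\star$ and $c>0$ such that
\begin{equation}
\label{eq:gain}
 \PP\Big[\max_{k\le n}\{\Lambda_k(p)-\Lambda_k(q^\star)\}
 \ge c\log T_n\Big]\to1
\end{equation}
along a further subsequence. Indeed, these events then occur infinitely
often a.s., and we conclude as in the proof of Theorem \ref{thm:main}. Note
that by Theorem \ref{thm:upper},
\begin{equation}
\label{eq:own}
 \max_{k\le n}\Lambda_k(q^\star)\le
 \max_{k\le n}\tfrac12Z_k(q^\star)^2\le(d(q^\star)+4)\log T_n
\end{equation}
eventually a.s. One of the following two cases holds along a further
subsequence.

\textbf{Case 1}: $S_k(q)\ge\sqrt{T_n}$ for some $k=k(n)\le n$. Theorem
\ref{thm:inverse} provides $N\ge T_n^{c_1}$ almost orthonormal functions at
time $k$, where $c_1>0$ is fixed. Fix an integer $s$, and form $s$ disjoint
groups of $\lfloor N/s\rfloor$ of these functions. By (\ref{eq:sudakov}),
with probability tending to one each group contains a function whose inner
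product with $\varepsilon$ is at least $c_0\sqrt{\log\lfloor N/s\rfloor}$.
The sum of these $s$ functions lies in $\G_{sq'}$ and has squared norm at
most $2s$. By (\ref{eq:direction}),
$$
 \Lambda_k(q^\star+sq')\ge\tfrac14c_0^2\,s\log\lfloor N/s\rfloor.
$$
If $s$ is chosen so that $c_0^2c_1s/4>d(q^\star)+5$, then (\ref{eq:gain})
follows from (\ref{eq:own}).

\textbf{Case 2}: $S_k(q)<\sqrt{T_n}$ for all $k\le n$. By Lemma
\ref{lem:exch}, $T_n\le\log^8n$. Put $L=\lfloor\log_2n\rfloor$ and
$\varrho^2=\frac14\log L$, so that $\log T_n\le32\varrho^2$ for large $n$. If
$f\in\G_{q^\star}$ and $\ell_k(f)\ge\ell_k(f^\star)$, then
$\|f-f^\star\|_k\le2Z_k(q^\star)$ by (\ref{eq:lik}). Thus (\ref{eq:own})
gives, for all such $f$ and all $k\le n$,
\begin{equation}
\label{eq:local}
 \|f-f^\star\|_k\le R\varrho,\qquad R=16\sqrt{d(q^\star)+4}.
\end{equation}

Let $D=4d(q^\star)+6$. Choose bounded functions
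$\xi_1,\ldots,\xi_D\in\bigcup_l\G_l$ that are orthonormal in $L^2(\nu)$, and
choose $p>q^\star$ such that their span lies in $\G_{p-q^\star}$. Write
$\xi=(\xi_1,\ldots,\xi_D)$ and $M=\sup_x|\xi(x)|$, and define
\begin{gather*}
 \Phi_k(v)=\frac1{\sqrt k}\sum_{i\le k}v_i\,\xi(x_i)\in\R^D,\\
 \mathcal B_k=\{\Phi_k(u):u=s(f-f^\star),~s\in\R,~f\in\G_{q^\star},~
 \|u\|_k\le R\}.
\end{gather*}
We claim that $\mathcal B_k$ is thin, uniformly in $k$. Note that
$|\Phi_k(v)|\le Mk^{-1/2}\sum_i|v_i|\le M\|v\|_k$. Given a small $\delta>0$,
clip the coordinates of $u$ at $\pm b/\sqrt k$, where $b=MR^2/\delta$. This
changes $\Phi_k(u)$ by at most $\delta$. The first part of Lemma
\ref{lem:cover} applies to the clipped vectors, with $T=b^2$ and exponent
$d(q^\star)+1$. Using it at scale $\delta/M$, we cover $\mathcal B_k$ by
$C\delta^{-(D-1)}$ balls of radius $2\delta$, where $C$ does not depend on
$k$. We can therefore fix $\delta>0$ such that, for every $k$, the
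$\delta$-neighborhood of $\mathcal B_k$ has at most half the volume of the
unit ball of $\R^D$.

Let $k=2^j$. Conditionally on $\varepsilon_1,\ldots,\varepsilon_{k/2}$, the
vector $\Phi_k(\varepsilon)$ is Gaussian. By the law of large numbers its
covariance converges to $\frac12\mathrm{Id}$, and so lies between
$\frac14\mathrm{Id}$ and $\mathrm{Id}$ for large $j$. Its density on the
ball of radius $\varrho$ about its mean is then at least
$ce^{-2\varrho^2}=cL^{-1/2}$. Hence the event
\begin{equation}
\label{eq:far}
 \operatorname{dist}(\Phi_k(\varepsilon),\varrho\mathcal B_k)
 \ge\delta\varrho
\end{equation}
has conditional probability at least $cL^{-1/2}$. With probability at least
$1-e^{-c\sqrt L}$, it occurs for some $k=2^j$ with $L/2<j\le L$.

For such a $k$, take any $f\in\G_{q^\star}$ with
$\ell_k(f)\ge\ell_k(f^\star)$. Put
$z=\Phi_k(\varepsilon)-\Phi_k(f-f^\star)$ and
$g=M^{-2}k^{-1/2}\sum_lz_l\xi_l$. Then $f+g\in\G_p$, and by
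(\ref{eq:local}) and (\ref{eq:far})
$$
 \ell_k(f+g)-\ell_k(f)=\frac{|z|^2}{M^2}-\frac12\|g\|_k^2
 \ge\frac{|z|^2}{2M^2}\ge\frac{\delta^2}{64M^2}\log T_n.
$$
Taking the supremum over $f$ proves (\ref{eq:gain}).
\end{proof}

\section{Proof of Proposition \ref{prop:capacity} and Corollary
\ref{cor:gap}}
\label{app:capacity}

We fix $q$ and drop it from the notation. The function
$J(t)=K(t)/t=\int H(x,t)\,\nu(dx)$ is nonincreasing. It is positive, as
$\int((sg)^2\wedge1)\,d\nu\to0$ when $s\to0$.

\begin{proof}[Proof of Proposition \ref{prop:capacity}]
The bound $T_n\ge c\log n$ is part of Lemma \ref{lem:exch}.

\textbf{Upper bound.} Let $\nu_k$ be the empirical measure of
$x_1,\ldots,x_k$. The sets $\{g^2>y\}$ form a VC class. By the relative
deviation inequality \cite[Theorem 5.1]{BBL05}, with probability at least
$1-k^{-2}$ they all satisfy
$$
 \nu\{g^2>y\}\le2\nu_k\{g^2>y\}+C\,\frac{\log k}k.
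$$
Integrating over $0<y<1$, we see that on this event every $g$ with
$\|g\|_{k+1}\le1$ satisfies $\int(g^2\wedge1)\,d\nu\le C\log k/k$. Thus
$h_{k+1}\le H(x_{k+1},k/(C\log k))$ on this event, and for large $k$
$$
 \EE h_{k+1}\le\frac{C\log k}k\sup_{1\le t\le k}K(t)+\frac1{k^2}.
$$
As $K(1)>0$, this gives $\EE T_{2^l}\le Cl^2\sup_{1\le t\le2^l}K(t)$. By
Markov's inequality and the Borel--Cantelli lemma,
$T_{2^l}\le l^4\sup_{1\le t\le2^l}K(t)$ eventually a.s. The upper bound
follows by monotonicity of $T_n$.

\textbf{Lower bound.} Let $k=2^l$, $t=l^2k$, $H_i=H(x_i,t)$ and $m=kJ(t)$.
Fix $i\le k$ and condition on $x_i$. If $H_i>0$, there is $g\in\G_q$ with
$\int(g^2\wedge1)\,d\nu\le1/t$ and $H_i/2\le g(x_i)^2\le1$. By Markov's
inequality, $\sum_{j<i}(g(x_j)^2\wedge1)<1$ with conditional probability at
least $1-l^{-2}$. In that case $\|g\|_i^2\le2$, so that $h_i\ge H_i/4$.
Therefore
$$
 \EE\sum_{i\le k}H_i\mathbf 1_{h_i<H_i/4}\le\frac m{l^2}.
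$$
The sum $\sum_{i\le k}H_i$ has mean $m$ and variance at most $m$. By the
inequalities of Markov and Chebyshev,
$$
 \PP[T_k<m/16]\le\frac4{l^2}+\frac4m.
$$
This is summable over those $l$ for which $m\ge l^2$. For the other $l$, we
use that $T_k\ge1$ eventually. In either case,
$T_{2^l}\ge2^lJ(l^22^l)/(16l^2)$ eventually a.s. If $2^l\le n<2^{l+1}$ and
$n$ is large, then $l^22^l\le n\log^3n$, and monotonicity gives
$$
 T_n\ge\frac{nJ(n\log^3n)}{32\,l^2}\ge\frac{K(n\log^3n)}{\log^6n}.
$$
The proof is complete.
\end{proof}

Integrals of definable functions need not be definable. They are, however,
definable up to logarithmic factors, which suffices for our purposes. Let
$\chi(y)=y\log(e/y)$, an increasing concave map of $[0,1]$ onto itself. Its
$m$th iterate satisfies $\chi_m(y)\le y\log^m(e/y)$.

\begin{lem}
\label{lem:volume}
For every definable $F:[0,1]^m\times\mathcal A\to[0,1]$, there is a definable
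function $I:\mathcal A\to[0,1]$ such that
$$
 I(a)\le\int_{[0,1]^m}F(u,a)\,du\le\chi_m(I(a)).
$$
\end{lem}

\begin{proof}
For $m=1$, let $I(a)=\sup_{y>0}y\,|\{u:F(u,a)>y\}|$. By (F2), the set in
question is a union of a bounded number of points and intervals. Its
measure, and hence $I$, is therefore definable. Moreover,
$$
 I(a)\le\int_0^1F(u,a)\,du\le\int_0^1\Big(1\wedge\frac{I(a)}y\Big)\,dy
 =\chi(I(a)).
$$
For general $m$, integrate one variable at a time and use Jensen's
inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
We may assume that the set $\Omega$ that carries $U$ is contained in
$[0,1]^m$. Let $I(\theta)$ be the function that Lemma \ref{lem:volume}
associates with $\mathbf 1_\Omega(u)\,(g_\theta(\psi(u))^2\wedge1)$. Then
$$
 H^\circ(x,t)=\sup\{g_\theta(x)^2\wedge1:I(\theta)\le1/t\}
$$
is definable. As the density of $U$ is bounded above and below, we have for
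large $t$
$$
 H^\circ(x,t\log^{m+1}t)\le H(x,t)\le H^\circ(x,t/C).
$$
Let $J^\circ(t)$ be the function that the lemma associates with
$\mathbf 1_\Omega(u)H^\circ(\psi(u),t)$. Then
$$
 c\,J^\circ(t\log^{m+1}t)\le J(t)\le C\,\chi_m(J^\circ(t/C)).
$$
In particular, $J^\circ$ is eventually positive. In a polynomially bounded
structure, every eventually positive definable function of one variable is
asymptotic to a constant multiple of a power \cite{Mil94}. Thus
$J^\circ(t)\sim c\,t^{a-1}$ for some $a\le1$, and
$\log K(t)=a\log t+O(\log\log t)$. The first assertion now follows from
Proposition \ref{prop:capacity} with $a(q)=a\vee0$. The remaining assertions
follow from the first, as $c\log n\le T_n(q)\le n$ eventually a.s.
\end{proof}

\end{document}
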